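# Web Transparency for Many Outputs at Once: A Quasi-Polynomial Audit and Its Limits

Claude

*Autonomous unpublished manuscript*

A web service personalizes thousands of outputs, and an auditor pays for every account it opens. One set of accounts should therefore serve all outputs. Suppose each output is targeted by a monotone DNF with $s$ combinations of at most $w$ inputs. Exact identification then takes a number of accounts exponential in $\min(s,w)$. Valiant's algorithm avoids this cost by tolerating error $\varepsilon$ on real users, but it needs new, adaptively chosen accounts for each output.

We show that a single batch of quasi-polynomially many accounts suffices, and give three results. First, given unlabeled profiles from any population and any known gap between the display rates of targeted and untargeted accounts, one batch of $(2sw/\varepsilon)^{O(\log 2s)}$ accounts explains every output with error $\varepsilon$. Further factors depend polynomially on the inverse gap and polylogarithmically on the numbers of inputs and outputs. The explanations are faithful: each reported combination is part of a true one. Second, for faithful explanations with inverse-polynomial error, the exponent $\log s$ is optimal. Until the number of outputs reaches this quasi-polynomial bound, even an adaptive auditor needs a number of accounts linear in it. Third, even without faithfulness, a one-batch learner for formulas with $\nu$ inputs and $\nu$ combinations that runs in time $\nu^{(\log\nu)^{1-\Omega(1)}}$ would learn general DNF, with membership queries and under every distribution, in quasi-polynomial time.

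## 1. QUICK OVERVIEW

**A primer on shared audits.**

Tools such as XRay [2] and Sunlight [3] fill accounts with inputs (emails, searches, visits) and record which outputs (ads, recommendations) each account receives. Ducoffe, Lécuyer, Chaintreau and Geambasu [1] modeled each output as a monotone DNF of size $s$ and width $w$ over $N$ inputs, observed through a noisy oracle. They identify it from $O(\ln N)$ accounts and $N^{s+w}$ operations, up to logarithmic factors. They treat $s$ and $w$ as constants and need the noise to be below a bound.

They also ask that resources stay small as the inputs *and the outputs* grow. Existing methods each give up something.

1. **Exact identification** lets all outputs share their accounts. Without noise, Abasi, Bshouty and Mazzawi [7] achieve it with a nearly optimal number of non-adaptive queries. That number is about $\binom{s+w}{w}\log N$ for $w\le s$, and adaptivity does not remove the exponential growth [5, 6].

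2. **Adaptive learning** is polynomial if a small error on real users is allowed [4, 5]. Its queries depend on earlier answers about one particular output, so $M$ outputs cost $M$ audits.

3. **Passive learning** from real profiles needs few observations. But no quasi-polynomial algorithm is known for arbitrary populations; the classical bound is $2^{O(N^{1/3}\log N\log s)}$ [8]. It also cannot tell a targeted input from one that always accompanies it.

Efficient learning from non-adaptive queries is known under extra assumptions on the population. Feldman [9] treats the uniform distribution. Bary-Weisberg, Daniely and Shalev-Shwartz [10] assume that each term has "evident" examples, which in particular satisfy no other term. We know of no earlier quasi-polynomial bound for arbitrary populations.

**Our new findings.**

Our accounts are built by letting real users erase parts of one another's profiles. Start from a real profile. Draw a second user and a random rate, and delete at that rate the inputs that the second user lacks. Repeat this $\log_2 s$ times, and probe around each profile obtained. The construction never looks at an output.

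To see why it works, consider the inputs common to all the true combinations that the current profile contains. If few untargeted users hold all these inputs, they already form a good explanation. Otherwise the next user has a fair chance of being such an untargeted user. That user's missing inputs avoid the common part and meet every combination. Deleting some of them can halve the number of combinations without destroying them all.

Thus monotone DNF is learnable under every distribution from non-adaptive membership queries in quasi-polynomial time (Theorem 1). Theorems 2 and 3 show in what sense this cannot be improved.

Several ingredients are borrowed. Reading the common part of the satisfied terms from local deletions appears in [11, 7, 10]; our two-layer design follows Lemma 1 of [7]. The number of satisfied terms is used as a measure of progress in the adaptive algorithm of [12]. The final greedy cover is standard [16]. Theorem 3 is in the tradition of the reductions in [14, 10], and it singles out a polynomial from a list by its values at random points, as in [15].

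## 2. PROBLEM FORMULATION & RESULTS

A *profile* is a set $x\subseteq[N]$ of inputs. Real users have profiles drawn from an unknown distribution $D$, and the auditor can draw such profiles, without labels.

Each of $M$ outputs has a monotone targeting function $f$. Its *combinations* are the minimal sets $T$ with $f(T)=1$, and $\mathcal T(y)$ is the family of combinations contained in $y$. The function has *size* at most $s$ if it has at most $s$ combinations, and *width* at most $w$ if each has at most $w$ inputs. It has *overlap* at most $r$ if $|\mathcal T(x)|\le r$ for $D$-almost every $x$. We take $s,w\ge1$ and $1\le r\le s$; the choice $r=s$ is always valid.

**Experiments and explanations.**

The auditor may open an account with any profile $y$, and then sees one bit for each output. We use the axiom of [1]: the bit is $1$ with probability at least $p_{\rm in}$ if $f(y)=1$, and at most $p_{\rm out}$ if $f(y)=0$. These bounds hold conditionally on the accounts, the targeting functions and the earlier bits. The auditor knows $s,w,r,p_{\rm in},p_{\rm out}$, and $\gamma=p_{\rm in}-p_{\rm out}>0$.

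To *read* $f(y)$, open $\lceil2\gamma^{-2}\ln(1/\beta)\rceil$ copies of $y$ and compare their average with $(p_{\rm in}+p_{\rm out})/2$. By the Azuma–Hoeffding inequality, the reading is wrong with probability at most $\beta$, conditionally on everything earlier.

An audit uses *one batch* if it fixes all its accounts before it sees any output.

A family $\mathcal H$ of sets defines the function $h$ with $h(x)=1$ when $x$ contains a member of $\mathcal H$. We call $\mathcal H$ an *$\varepsilon$-explanation* of $f$ if it is

- **accurate:** $\Pr_{x\sim D}[h(x)\ne f(x)]\le\varepsilon$, and
- **faithful:** every member of $\mathcal H$ is a subset of a combination of $f$.

An explanation never accuses an unused input. It also solves detection: it is empty if $f=0$, and nonempty if more than an $\varepsilon$ fraction of users is targeted. It need not recover $f$ exactly.

**THEOREM 1.** *Let $\varepsilon,\delta\in(0,1)$, and let $D$ be arbitrary. Assume that the $M$ targeting functions are fixed in advance and have size at most $s$, width at most $w$ and overlap at most $r$. There is a one-batch audit with*
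$$
m\le\Big(\frac{2sw}{\varepsilon}\Big)^{O(\log 2r)}\,\gamma^{-2}\,\ln\frac{2M}{\delta}\,\ln\frac{2NM}{\delta}
$$
*accounts that, with probability at least $1-\delta$, returns an $\varepsilon$-explanation of every output. Each explanation has at most $\lceil s\ln(8/\varepsilon)\rceil$ members and takes $O(Nm+m^3)$ operations to compute.*

*If both logarithms are replaced by $\ln(2NM/\delta)$, the same holds even when the service chooses its functions after seeing the accounts.*

For bounded overlap the number of accounts is polynomial in $s$, $w$ and $1/\varepsilon$. With the other parameters fixed, the first bound is $O(\ln N)$.

**THEOREM 2.** *Let $L\ge40$ be even and $n\ge L$ prime. Put $s=2^L$, $N=w=2nL$ and $\varepsilon=N^{-2}$. Let users hold each input independently with probability $1-1/N$, and let observations be noiseless. Consider an auditor, possibly adaptive and computationally unbounded, for $M$ functions of size at most $s$ and width at most $w$. If it returns an $\varepsilon$-explanation of each output with probability at least $2/3$, then in the worst case it opens at least*
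$$
\tfrac12\min\{M,\;n^{L/2}\}
$$
*accounts. A one-batch auditor needs $\frac12n^{L/2}$ accounts even for a single output.*

When $n\ge s$ we have $2sw/\varepsilon\le n^5$, so $n^{L/2}\ge(2sw/\varepsilon)^{(\log_2s)/10}$. On the other side, Valiant's algorithm with binary search explains one output with $\mathrm{poly}(s,w,1/\varepsilon,1/\gamma,\ln(NM/\delta))$ adaptive accounts. In this regime, the cost of auditing $M$ outputs is therefore
$$
\min\big\{M,\ (sw/\varepsilon)^{\Theta(\log s)}\big\}
$$
up to such polynomial factors. The better of one audit per output and one batch for all outputs is essentially optimal.

Theorem 2 uses faithfulness and a small $\varepsilon$. The next result needs neither, but it is conditional. In it, to *learn* means to output, under every distribution, a hypothesis of any form with error at most $1/4$. Evaluating the hypothesis must also fit in the stated time.

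**THEOREM 3.** *Fix $0<\kappa<1$. Suppose that, for all large $\nu$, monotone DNF with $\nu$ inputs and size at most $\nu$ can be learned with probability $3/4$ in time $\nu^{(\log_2\nu)^{1-\kappa}}$. The learner may use labeled examples and one batch of noiseless membership queries, chosen after seeing the examples. Then general DNF formulas, with negations, on $n$ variables and with at most $n$ terms can be learned with probability $2/3$ from examples and membership queries in time $2^{(\log n)^{O(1)}}$.*

Theorem 1 solves the first task in time $\nu^{O(\log\nu)}$. To our knowledge, a quasi-polynomial algorithm for the second is known only for subclasses, such as formulas whose terms all have the same length [13].

## 3. ONE BATCH FOR ALL OUTPUTS

We prove Theorem 1. Let $\mathcal F$ be a family of functions that satisfy the three bounds, fixed before the audit and containing all $M$ targeting functions. The auditor needs only a number $H\ge\max(M,|\mathcal F|)$. For the first statement, take $H=M$. For the second, let $\mathcal F$ consist of all admissible functions and take $H=M(N+2)^{sw}$.

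Set
$$
k=sw,\qquad g=\lceil s\ln(8/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{8g},\qquad t=\lfloor\log_2r\rfloor,\qquad \rho=\Big(\frac{\eta}{(k+1)^2}\Big)^{t}.
$$

Fix $f\in\mathcal F$. When $f(y)=1$, the *core* of $y$ is
$$
K(y)=\bigcap_{T\in\mathcal T(y)}T .
$$
Every core is a subset of a combination. The *leak* of a set $C$ is $\Pr_{x\sim D}[C\subseteq x,\ f(x)=0]$. A profile $y$ is *good* if $f(y)=1$ and its core has leak at most $\eta$. If $|\mathcal T(y)|=1$, the core is a combination and has leak $0$, so $y$ is good.

**The walk.**

One *step* from a profile $y$ draws a user $x\sim D$ and a uniform rate $p\in[0,1]$. It puts each input outside $x$ into a set $S$ independently with probability $p$, and moves to $y\setminus S$. A *walk* starts at $y_0\sim D$ and takes $t$ independent steps, visiting $y_0\supseteq y_1\supseteq\dots\supseteq y_t$. Its law does not depend on $f$.

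**LEMMA 1.** *Suppose $f(y)=1$, $f(x)=0$ and $K(y)\subseteq x$. Then a step from $y$ that draws the user $x$ satisfies*
$$
1\le|\mathcal T(y\setminus S)|\le|\mathcal T(y)|/2
$$
*with probability at least $(k+1)^{-2}$.*

*Proof.* Let $a=|\mathcal T(y)|$. Let $U$ be the set of inputs outside $x$ that lie in some member of $\mathcal T(y)$, and let $u=|U|\le k$. Every member of $\mathcal T(y)$ meets $U$, because $f(x)=0$. No element of $U$ lies in all members, because $K(y)\subseteq x$.

Only $S\cap U$ matters. Since $p$ is uniform, $S\cap U$ is distributed as the first $j$ elements of a uniform ordering of $U$, where $j$ is independent and uniform in $\{0,\dots,u\}$.

Suppose some $z\in U$ lies in at least $a/2$ members. Deleting $z$ alone leaves between $1$ and $a/2$ members. The event $S\cap U=\{z\}$ has probability $1/(u(u+1))$.

Otherwise, each element of $U$ lies in fewer than $a/2$ members. Delete the elements of $U$ in any order. The number of surviving members falls from $a$ to $0$, and each deletion lowers it by less than $a/2$. The first time it is at most $a/2$, it is therefore still positive. So every ordering has a suitable $j$, which is drawn with probability $1/(u+1)$. ∎

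**LEMMA 2.** *Given any $y_0$ with $1\le|\mathcal T(y_0)|\le r$, the walk visits a good profile with probability at least $\rho$.*

*Proof.* Put $\theta=\eta/(k+1)^2$. We show by induction on $j$ that, if $1\le|\mathcal T(y)|<2^{j+1}$, then $j$ steps from $y$ visit a good profile with probability at least $\theta^j$. The starting profile counts as visited.

For $j=0$, the profile $y$ is good. For $j>0$, we may assume that it is not. Then, with probability more than $\eta$, the next user satisfies $K(y)\subseteq x$ and $f(x)=0$. By Lemma 1, with probability at least $\theta$ the next profile contains at least one and fewer than $2^j$ combinations. The induction hypothesis applies to it. Finally, $r<2^{t+1}$. ∎

Draw
$$
W=\Big\lceil\frac{4s}{\rho\varepsilon}\ln\frac{4sH}{\delta}\Big\rceil
$$
independent walks. They visit at most $J=(t+1)W$ profiles.

**LEMMA 3.** *With probability at least $1-\delta/4$, the following holds for every $f\in\mathcal F$. There are at most $s$ good visited profiles such that the users with $f(x)=1$ who contain none of their cores have mass at most $\varepsilon/4$.*

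*Proof.* Say that a walk *hits* a combination $T$ if it visits a good profile that contains $T$. The core of that profile is then a subset of $T$. Let $G$ be the family of combinations that one walk hits with probability at least $\rho\varepsilon/(4s)$.

Let $X$ be the set of profiles with $f(x)=1$ that contain no member of $G$. A walk that starts in $X$ and visits a good profile hits a combination outside $G$, since walks only delete inputs. By Lemma 2,
$$
\rho\,D(X)\le\sum_{T\notin G}\Pr[\text{the walk hits }T]\le\rho\varepsilon/4 .
$$
So $D(X)\le\varepsilon/4$.

A given $T\in G$ is missed by all $W$ walks with probability at most $\delta/(4sH)$. Take a union bound over $f$ and $T$, and choose one good profile for each $T\in G$. ∎

**Reading the cores.**

**LEMMA 4.** *Given $J$ profiles, one batch of $O\big(Jw^2\gamma^{-2}\ln(2NMJ/\delta)\big)$ accounts has the following property with probability at least $1-\delta/4$. For every output and each given profile $y$, it determines $f(y)$ and, when $f(y)=1$, the core $K(y)$. The functions may be chosen after the accounts.*

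*Proof.* Read each value $f(y)$ with error at most $\delta/(12MJ)$.

Draw $a=\lceil c\,w^2\ln(2NMJ/\delta)\rceil$ independent *masks*, where $c$ is a large absolute constant. Each mask contains each input independently with probability $q=1/(16w)$. Let $a_i$ be the number of masks that contain input $i$.

By Chernoff's bound, $a_i\ge qa/2$ except with probability $e^{-qa/8}$. Let $T$ be a set of at most $w$ inputs with $i\notin T$. The expected number of masks that contain $i$ and meet $T$ is at most $qa/16$. This number exceeds $qa/8$ with probability at most $e^{-qa/48}$. There are at most $N(N+1)^w$ pairs $(i,T)$. So, except with probability $\delta/12$,

$(*)$ for all such pairs, $a_i\ge qa/2$ and at most $a_i/4$ masks contain $i$ and meet $T$.

For each given $y$ and each mask $R$, read $f(y\setminus R)$ with error at most $1/16$. Among the $a_i$ readings whose mask contains $i$, fewer than a quarter are wrong, except with probability $e^{-2(3/16)^2a_i}$. Under $(*)$, these probabilities sum to at most $\delta/12$ over all outputs, profiles and inputs.

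Now let $f(y)=1$. If $i\in K(y)$, every mask containing $i$ gives $f(y\setminus R)=0$. So fewer than a quarter of these readings are positive.

If $i\notin K(y)$, choose $T\in\mathcal T(y)$ with $i\notin T$. By $(*)$, at least three quarters of the masks containing $i$ avoid $T$, and these give $f(y\setminus R)=1$. So more than half of the readings are positive. A majority vote therefore decides whether $i\in K(y)$. ∎

**Choosing the explanation.**

*Proof of Theorem 1.* The batch has two parts. The first applies Lemma 4 to the visited profiles. The second copies $V$ fresh users and reads the label of each with error at most $\delta/(4MV)$.

For a function $f$, the *candidates* are the cores of the visited profiles with $f(y)=1$. They are independent of the fresh users. Consider, for all $f\in\mathcal F$, the following events:

- "$C\subseteq x$ and $f(x)=0$", for each candidate $C$;
- "$f(x)=1$ and $x$ contains no member of $\mathcal H$", for each family $\mathcal H$ of at most $g$ candidates.

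There are at most $2H(J+1)^g$ such events. Take
$$
V=O\big(\eta^{-2}(g\ln(J+1)+\ln(2H/\delta))\big).
$$
By Hoeffding's inequality, with probability at least $1-\delta/4$ all their frequencies among the fresh users are within $\eta$ of their probabilities. So with probability at least $1-\delta$, this estimate, the fresh labels, and the conclusions of Lemmas 3 and 4 are all correct. Assume so.

For each output, discard the candidates whose empirical leak exceeds $2\eta$. Then choose up to $g$ of the others greedily, each time covering as many uncovered targeted fresh users as possible. Return the resulting family $\mathcal H$. It consists of cores, so it is faithful.

Each member has leak at most $3\eta$. The false positives therefore have mass at most $3\eta g=3\varepsilon/8$.

The at most $s\le g$ cores of Lemma 3 are not discarded. They leave an empirical targeted mass of at most $\varepsilon/4+\eta$ uncovered. Hence each greedy choice multiplies any excess of the uncovered mass over this value by at most $1-1/s$. After $g$ choices the excess is at most $e^{-g/s}\le\varepsilon/8$. The false negatives thus have true mass at most $3\varepsilon/8+2\eta$. Since $2\eta\le\varepsilon/4$, the total error is at most $\varepsilon$.

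We have $J\le(2sw/\varepsilon)^{O(\log2r)}\ln(2H/\delta)$. The two parts of the batch therefore contain at most
$$
(2sw/\varepsilon)^{O(\log2r)}\,\gamma^{-2}\,\ln(2H/\delta)\,\ln(2NH/\delta)
$$
accounts. The two choices of $H$ give the two bounds, since powers of $sw$ are absorbed in the first factor.

For each output, the majority votes take $O(Nm)$ operations. After dropping any decoded set with more than $w$ inputs, the selection takes $O(m^3)$. ∎

## 4. THE COST OF MANY OUTPUTS

We prove Theorem 2. Each output will hide a code that can be probed only by deleting many specific inputs and no others. The specific inputs differ so much between outputs that one account cannot probe two codes.

**The functions.**

The inputs are the triples $(j,a,b)\in[L]\times\mathbb F_n\times\{0,1\}$. Let $M'=\min\{M,n^{L/2}\}$, and let all but $M'$ outputs be untargeted.

Assign distinct polynomials over $\mathbb F_n$ of degree less than $L/2$ to the $M'$ outputs. For one output, let $\sigma_1,\dots,\sigma_L$ be the values of its polynomial at $1,\dots,L$. The vectors $\sigma$ of two outputs agree in fewer than $L/2$ coordinates. We may reveal them to the auditor.

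Each output also has an independent random code $\mathcal C\subseteq\{0,1\}^L$, which contains each word independently with probability $2^{-10}$. Its combinations are
$$
T_v=\{\text{all inputs}\}\setminus\{(j,\sigma_j,v_j):j\in[L]\},\qquad v\in\mathcal C .
$$
The size is at most $2^L$ and the width is less than $N$.

Call $\mathcal C$ *rich* if it meets every subcube of $\{0,1\}^L$ that fixes at most $L/2$ coordinates. As $L\ge40$, this fails with probability at most $3^L\exp(-2^{L/2-10})\le1/64$.

**What an account reveals.**

An account is *aligned* with an output if its set of missing inputs has the form $\{(j,\sigma_j,b_j):j\in I\}$ for some $I\subseteq[L]$ and some bits $b_j$. It *opens* the output if, in addition, $|I|>L/2$. Each account opens at most one output.

The *default answer* is $1$ on aligned accounts and $0$ on all others. It does not depend on $\mathcal C$. If $\mathcal C$ is rich, it equals $f$ on every account that does not open the output.

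**What an explanation reveals.**

Let $\mathcal C$ be rich and let $\mathcal H$ be an $\varepsilon$-explanation. The full profile is targeted and has probability $(1-1/N)^N\ge1/4$. So $\mathcal H$ is nonempty. Let $C$ be its first member.

For each $j$, consider the profile that lacks exactly the pair $(j,\sigma_j,0),(j,\sigma_j,1)$. It is untargeted and has probability at least $1/(4N^2)$. By accuracy, at most four of these $L$ profiles contain $C$. So $C$ meets at least $L-4$ of the pairs.

If $C$ contains $(j,\sigma_j,b)$ and $C\subseteq T_v$, then $v_j=1-b$. Hence at most $16$ words $v\in\{0,1\}^L$ satisfy $C\subseteq T_v$. By faithfulness, one of them belongs to $\mathcal C$.

*Proof of Theorem 2.* Fix one of the $M'$ outputs. Run the auditor a second time with the same coins, the same users and the same other outputs, but give default answers for this output. The second run is independent of $\mathcal C$. So with probability at most $16\cdot2^{-10}=1/64$, its first reported set both meets at least $L-4$ pairs and lies in some $T_v$ with $v\in\mathcal C$.

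If $\mathcal C$ is rich and the real run never opens the output, the two runs coincide. Therefore
$$
\tfrac23\le\Pr[\text{the output is explained}]\le\Pr[\text{the output is opened}]+\tfrac1{64}+\tfrac1{64}.
$$
Each of the $M'$ outputs is thus opened with probability more than $1/2$. An account opens at most one output, so the expected number of accounts is at least $M'/2$.

A one-batch auditor for a single output can decode $n^{L/2}$ outputs separately from the same accounts, with the same guarantee for each. This gives the last statement. ∎

## 5. THE COST OF PREDICTION ALONE

We prove Theorem 3. We encode a general DNF as a monotone one, so that any query that deletes few inputs can be simulated. Random *locks* then make the other queries useless.

**The encoding.**

By padding, let $n=2^d$ with $d$ large, and index the bits of $u\in\{0,1\}^n$ by $\{0,1\}^d$. Put $j=12d$. Let $\mathbb F$ be a field whose size $q$ is the least power of two that is at least $(2jd)^2$. Let $P_u:\mathbb F^d\to\mathbb F$ be the multilinear extension of $u$.

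A *curve* is a map $\Gamma:\mathbb F\to\mathbb F^d$ whose coordinates are polynomials of degree at most $j$. There are $\ell=q^{d(j+1)}$ curves. The *inputs* are the pairs $(\Gamma,\pi)$, where $\Gamma$ is a curve and $\pi$ is a univariate polynomial of degree at most $jd$. Their number is $N=2^{O(d^2\log d)}$.

Encode $u$ by the profile whose set of missing inputs is
$$
Z(u)=\{(\Gamma,P_u\circ\Gamma):\Gamma\text{ a curve}\}.
$$
This set has size $\ell$. For a set $Q$ of inputs, let $\mathcal L(Q)=\{u:Z(u)\subseteq Q\}$. Note that $\mathcal L(Z(u))=\{u\}$.

**LEMMA 5.** *Let $1\le C\le n$ be an integer, and let $\varphi$ be a DNF on $n$ variables with at most $n$ terms. There is a family $\mathcal B$ of at most $2^{Cd^3}$ sets of inputs such that, whenever $|Q|\le C\ell$,*
$$
Q\text{ is disjoint from some member of }\mathcal B
\iff
\varphi(u)=1\text{ for all }u\in\mathcal L(Q).
$$
*For such $Q$, the list $\mathcal L(Q)$ has at most $3C$ members and can be computed from $Q$ in time $2^{d^{O(1)}}$.*

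*Proof.* A *frame* consists of distinct nonzero $t_1,\dots,t_j\in\mathbb F$ and points $p_1,\dots,p_j\in\mathbb F^d$. Given a frame and $z\in\mathbb F^d$, let $\Gamma_z$ be the unique curve with $\Gamma_z(0)=z$ and $\Gamma_z(t_i)=p_i$ for all $i$.

The *tag* of a polynomial $\pi$ is $(\pi(t_i))_{i\le j}$, and the tag of $u$ is $(P_u(p_i))_{i\le j}$. So $P_u\circ\Gamma_z$ has the tag of $u$ and takes the value $P_u(z)$ at $0$.

*Step 1: a separating frame.* Let $|Q|\le C\ell$, and write $Q_z=\{\pi:(\Gamma_z,\pi)\in Q\}$. We claim that some frame satisfies:

- (a) for every $z$, the members of $Q_z$ have distinct tags;
- (b) $|Q_{z_0}|\le3C$ for some $z_0$.

Choose the frame uniformly. For each $z$, the curve $\Gamma_z$ is uniform among the $\ell/q^d$ curves with $\Gamma(0)=z$, and is independent of $(t_i)$. Hence $\mathbb E\sum_z|Q_z|\le Cq^d$. With probability at least $2/3$, the sum is at most $3Cq^d$. This gives (b), and also $|Q_z|\le3Cq^d\le q^{2d}$ for every $z$.

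Two distinct polynomials of degree at most $jd$ have the same tag with probability at most $(jd/(q-1))^j\le q^{-6d}$. Condition on $\Gamma_z$, and then take a union bound over $z$. The probability that some $Q_z$ of size at most $q^{2d}$ has a repeated tag is at most $q^dq^{4d}q^{-6d}<2/3$. The claim follows.

*Step 2: the family.* Fix any frame. For a tag $a$, a point $z$ and a value $v\in\mathbb F$, put
$$
E(a,z,v)=\{(\Gamma_z,\pi):\pi\text{ has tag }a,\ \pi(0)\ne v\}.
$$
If $Q$ avoids this set, every $u\in\mathcal L(Q)$ with tag $a$ has $P_u(z)=v$. A *witness for $a$* is a set of one of three types:

1. the union of $E(a,z,v)$ over at most three pairs $(z,v)$ such that no $P_u$ satisfies all the equations $P_u(z)=v$;
2. the set $\{(\Gamma,\pi)\}\cup\bigcup_{t\in\mathbb F}E(a,\Gamma(t),\pi(t))$, for an input $(\Gamma,\pi)$;
3. the union of $E(a,z,v)$ over the literals "$u_z=v$" of one term of $\varphi$.

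Suppose $Q$ avoids a witness for $a$, and $u\in\mathcal L(Q)$ has tag $a$. The witness cannot have type 1. It cannot have type 2 either: since $q>jd$, we would get $P_u\circ\Gamma=\pi$, and so $(\Gamma,\pi)\in Z(u)\subseteq Q$. So it has type 3, and $\varphi(u)=1$.

A member of $\mathcal B$ is specified by a frame, a point $z_0$, a set $A$ of at most $3C$ tags, and one witness for each tag in $A$. It is the union of these witnesses with
$$
\{(\Gamma_{z_0},\pi):\text{the tag of }\pi\text{ is not in }A\}.
$$
A frame, a point, a tag and a witness can each be specified by $O(d^2\log d)$ bits. So $|\mathcal B|\le2^{Cd^3}$ for large $d$.

If $Q$ avoids such a member, every $u\in\mathcal L(Q)$ has its tag in $A$, and therefore satisfies $\varphi$.

*Step 3: the converse.* Suppose that every $u\in\mathcal L(Q)$ satisfies $\varphi$. Take the frame and the point $z_0$ of Step 1, and let $A$ be the set of tags in $Q_{z_0}$.

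For $a\in A$, define $F_a(z)=\pi(0)$ if $\pi$ is the member of $Q_z$ with tag $a$, and $F_a(z)=0$ if there is none. By (a), this is well defined, and $Q$ avoids $E(a,z,F_a(z))$ for every $z$. There are three cases.

- $F_a$ is not of the form $P_u$. Then it takes a non-Boolean value on $\{0,1\}^d$, or it fails to be affine on some axis-parallel line. One or three of its values give a witness of type 1.
- $F_a=P_u$ with $u\notin\mathcal L(Q)$. An element of $Z(u)\setminus Q$ gives a witness of type 2.
- $F_a=P_u$ with $u\in\mathcal L(Q)$. A term satisfied by $u$ gives a witness of type 3.

In each case $Q$ avoids the witness. So $Q$ avoids the resulting member of $\mathcal B$.

Finally, for any $Q$ with $|Q|\le C\ell$, each $u\in\mathcal L(Q)$ has a tag $a\in A$ and satisfies $P_u=F_a$. So $|\mathcal L(Q)|\le3C$. To compute the list, search all frames for one satisfying (a) and (b), and test the functions $F_a$. ∎

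**The locks.**

*Proof of Theorem 3.* Let $\varphi$ be the unknown DNF. Put
$$
b=d^3,\qquad C=\lceil b^{2/\kappa}\rceil,\qquad S=2^{Cb},\qquad \nu=S^2 .
$$
For large $d$ we have $C\le n$ and $N\le\nu$. Pad to $\nu$ inputs with irrelevant ones, present in every example and ignored in queries.

Choose a dyadic rational $\lambda$ with $d^{O(1)}$ bits such that $S^{-1/2}\le\lambda^\ell\le S^{-1/3}$. Draw $S$ independent *locks*. Each is a set that contains each of the $N$ inputs independently with probability $\lambda$.

For a profile with set of missing inputs $Q$, let $f=1$ exactly when $Q$ avoids a member of $\mathcal B$ and $Q$ is contained in a lock. This is a monotone DNF of size at most $|\mathcal B|\,S\le\nu$.

We simulate the assumed learner on $f$.

- An example $(u,\varphi(u))$ becomes the encoding of $u$, with the same label.
- A query with $|Q|\le C\ell$ is answered exactly. We check the locks, compute $\mathcal L(Q)$, query $\varphi$ on its members, and apply Lemma 5.
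- A query with $|Q|>C\ell$ is answered $0$.

The simulation can deviate from a real run on $f$ in only two ways.

First, some $Z(u)$ may lie in no lock. This has probability at most $2^n(1-S^{-1/2})^S\le2^ne^{-\sqrt S}=o(1)$. Outside this event, $f$ takes the value $\varphi(u)$ on the encoding of every $u$.

Second, some query with $|Q|>C\ell$ may lie in a lock. In the simulation, the batch depends only on the examples and the learner's coins, so it is independent of the locks. Each such query lies in a lock with probability at most $S^{1-C/3}$. The number of queries is at most
$$
\nu^{(\log_2\nu)^{1-\kappa}}=S^{2(2Cb)^{1-\kappa}}\le S^{4C/b},
$$
because $C^\kappa\ge b^2$. So this event has probability at most $S^{1-C/3+4C/b}=o(1)$.

With probability at least $3/4-o(1)\ge2/3$, the learner therefore returns a hypothesis with error at most $1/4$ on encoded examples. Composing it with the encoding gives a hypothesis for $\varphi$ with the same error. The total time is $2^{O(C^2b)}\cdot2^{d^{O(1)}}=2^{(\log n)^{O(1)}}$. ∎
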